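# Exact Convergence Thresholds for Coreset Stochastic Variance-Reduced Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset-based kernel machines evaluate the loss at a training example but update the model along the feature of a nearby core point. The resulting direction is in general not a gradient, and existing guarantees only place the objective within a constant gap of the optimum. In this paper, we ask how coarse the coreset can be before training stops converging. We answer this exactly for CSVRG applied to ODM and squared hinge loss SVM, in terms of one number κ determined by the loss, the regularization and the cell diameter. The equilibrium is unique for every training set if and only if κ ≤ 1. For κ < 1 its objective is within a factor ((1+κ)/(1−κ))² of the optimum, and this factor is tight. Convergence survives twice as far: with small steps, CSVRG approaches its equilibria for every training set if and only if κ ≤ 2. For each κ > 2, an RBF instance with eight core points makes it oscillate forever. Computing an equilibrium to high precision then becomes PPAD-hard, although the learning problem is strongly convex.

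## Introduction

A kernel machine may need one coefficient per training example, which makes large datasets expensive. Coreset approximation reduces this cost by covering the data with small balls and keeping one coefficient per center. The Approximation Vector Machine (AVM) (Le et al. 2017) makes this substitution inside SGD. CSVRG (Tan, Zhang, and Wang 2019) makes it inside SVRG (Johnson and Zhang 2013), and is used to train the Optimal Margin Distribution Machine (ODM).

Tan, Zhang, and Wang (2019) bound the expected suboptimality of CSVRG by a geometrically decreasing term plus a constant. For the RBF kernel, the constant is of first order in the cell diameter. Such a bound does not say whether the iterates settle, whether their limit is unique, or whether it can be computed.

The substitution is an instance of *adjoint mismatch*, which is known to cause nonconvergence in tomography (Dong et al. 2019). Lorenz and Schneppe (2023) prove linear convergence of a primal-dual method under a condition whose worst-case form, in our notation, is κ < 1/8. Further conditions and additive error bounds are given by Chouzenoux, Pesquet, and Roldán (2023) and Naldi and Schneppe (2025). These analyses rest on monotonicity, which can fail as soon as κ > 1. Pesquet and Roldán (2026) relax monotonicity for a different splitting scheme. Counterexamples for general mismatch also do not settle our question, because here the mismatch is dictated by the kernel and the nearest-core rule.

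**Our contributions** We determine the worst-case behavior of CSVRG as a function of κ, which is defined in (2).

First, for κ < 1 we find the tight approximation ratio of its limit. This improves the gap from first to second order in the diameter.

Second, our main result is that the convergence threshold is exactly κ = 2. Up to this value, the unmodified algorithm with a small constant step approaches its equilibria almost surely. Above it, we construct training sets on which it never does. The reason is that κ bounds the *total* loss of monotonicity over all directions. Destabilizing a direction costs one unit, and rotation needs two directions. The positive half builds on the area-contraction idea of Smith (1986) and Li and Muldowney (1993; 1995), who treat smooth deterministic flows.

Third, for κ > 2 no algorithm can compute these equilibria at a linear rate with polynomial constants, unless PPAD problems are solvable in polynomial time.

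**Paper outline** We first fix the setting in the preliminaries. Then we give the convergence analysis. After that, we construct matching worst-case instances and conclude.

## Preliminaries

### Notations

The training set is $(x_i,y_i)_{i=1}^m$ with $y_i\in\{\pm1\}$. Inputs may repeat, with either label. The kernel is $K(x,x')=k(\|x-x'\|^2)$, where $k$ is decreasing and $k(0)=1$. Its feature map is $\phi$, its RKHS is $\mathbb H$, and $w(x)=\langle w,\phi(x)\rangle$. We write $z_+=\max(z,0)$.

### Constructing Coreset

We use the online rule of AVM and CSVRG: an example becomes a core point when it is farther than $\delta/2$ from all earlier core points. Let $c_i$ be the core point nearest to $x_i$, and let $V=\operatorname{span}\{\phi(c_i)\}$. Then
$$\|\phi(x_i)-\phi(c_i)\|\le\rho:=\sqrt{2(1-k(\delta^2/4))}.$$

### Formulation

Let $w^*$ minimize, over $\mathbb H$,
$$f(w)=\frac12\|w\|^2+\frac\lambda m\sum_{i=1}^m\ell(y_iw(x_i)),\qquad \ell(z)=\frac\beta2\left[(\bar\theta-z)_+^2+\mu(z-1-\theta)_+^2\right].\tag{1}$$
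Here $\theta\in[0,1)$, $\mu\in[0,1]$, $\bar\theta=1-\theta$ and $\beta=2/\bar\theta^2$. This is ODM, and $\theta=\mu=0$ gives squared hinge loss SVM. The loss is convex and $\ell'$ is $\beta$-Lipschitz. Our parameter is
$$\kappa=\frac{\lambda\beta\rho^2}{4}=\frac{\lambda\,(1-k(\delta^2/4))}{(1-\theta)^2}.\tag{2}$$

Let $\Pi$ be the projection onto the ball of radius $H$, and let $B$ be the part of that ball in $V$. As in CSVRG, $H^2=\lambda(1+\mu(1+\theta)^2/\bar\theta^2)$ for ODM, and $H=\lambda$ for squared hinge loss, where we assume $\lambda\ge1$. Strong convexity gives $\|w^*\|^2\le f(0)=\lambda\le H^2$.

The approximated gradients are
$$F_i(w)=w+\lambda y_i\ell'(y_iw(x_i))\,\phi(c_i),\qquad F=\frac1m\sum_iF_i.$$
They are Lipschitz with constant $L=1+\lambda\beta$. Put $G=\max_B\|F\|$. With independent uniform indices $i_n$, CSVRG performs
$$w_{n+1}=\Pi(w_n-\eta h_n),\qquad h_n=F_{i_n}(w_n)-F_{i_n}(w_{s(n)})+F(w_{s(n)}),$$
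where $s(n)$ is the first iteration of the current epoch.

We allow any prescribed epoch lengths of at most $T$. This covers both snapshot options of CSVRG, since a random snapshot index can be drawn in advance and the later iterates discarded. By *coreset SGD* we mean the AVM update on a fixed coreset, namely $h_n=F_{i_n}(w_n)$ with steps $\eta_n$.

In both methods, $\xi_n=h_n-F(w_n)$ is bounded and has conditional mean zero. For CSVRG,
$$\mathbb E\|\xi_n\|^2\le L^2\,\mathbb E\|w_n-w_{s(n)}\|^2.\tag{3}$$

**Definition 1** (residual, equilibrium). *The residual is $R(w)=\|w-\Pi(w-F(w))\|$. An equilibrium is a point with $R(w)=0$.*

Equilibria exist by Brouwer's theorem. They are the points of $B$ satisfying $F(w)+\nu w=0$ for some $\nu\ge0$, with $\nu=0$ unless $\|w\|=H$. Since $w-F(w)$ is $\lambda\beta$-Lipschitz, $R$ is $L$-Lipschitz.

## Convergence Analysis

In this section, we first bound the loss of monotonicity. Then we treat the ranges κ < 1 and κ < 2 in turn.

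### Bounded Loss of Monotonicity

**Lemma 1.** *There is a positive semidefinite operator $Q$ with $\operatorname{tr}Q\le\kappa$ such that, for all $w,w'$ and $u=w-w'$,*
$$\langle F(w)-F(w'),u\rangle\ge\|u\|^2-\langle Qu,u\rangle.$$

*Proof.* The left side equals $\|u\|^2+\frac\lambda m\sum_ib_i\,u(x_i)u(c_i)$ for some $b_i\in[0,\beta]$. Since $st\ge-(s-t)^2/4$, we can take
$$\langle Qu,u\rangle=\frac{\lambda\beta}{4m}\sum_i\big(u(x_i)-u(c_i)\big)^2.$$
Its trace is $\frac{\lambda\beta}{4m}\sum_i\|\phi(x_i)-\phi(c_i)\|^2\le\kappa$. □

### Tight Approximation Ratio

**Theorem 2.** *Assume κ < 1. Then there is a unique equilibrium $w^\circ$. If $\eta\le(1-\kappa)/(4L^2)$, an epoch of length $t$ multiplies $\mathbb E\|w_n-w^\circ\|^2$ by at most $\frac12[1+(1-(1-\kappa)\eta)^t]$. Moreover,*
$$f(w^\circ)\le\left(\frac{1+\kappa}{1-\kappa}\right)^2f(w^*).\tag{4}$$

*Proof.* Lemma 1 makes $F$ strongly monotone, which gives uniqueness. The rate follows from the standard argument for such operators (Palaniappan and Bach 2016). Put $a_n=\mathbb E\|w_n-w^\circ\|^2$ and $\zeta=(1-\kappa)\eta$. Nonexpansiveness of $\Pi$ and (3) give
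$$a_{n+1}\le(1-2\zeta+L^2\eta^2)a_n+2L^2\eta^2(a_n+a_{s(n)})\le(1-\zeta)a_n+\tfrac\zeta2a_{s(n)},$$
and we iterate this over the epoch.

For (4), write $w=w^\circ$ and $2f=\|\cdot\|^2+g^2$ with $g\ge0$. The function $g$ is convex, because $\sqrt\ell$ is convex and nonnegative. Let $\Delta=\nabla f(w)-F(w)$. Since $(\ell')^2\le2\beta\ell$,
$$\|\Delta\|\le\frac{\lambda\rho}{m}\sum_i|\ell'(y_iw(x_i))|\le2\sqrt\kappa\,g(w).$$
The gradient of $g^2/2$ at $w$ is $F(w)+\Delta-w$, and the equilibrium condition gives $\langle F(w),w^*-w\rangle\ge0$. Convexity of $g$ therefore yields
$$g(w)g(w^*)\ge g(w)^2-\langle w-\Delta,w^*-w\rangle.$$
In $\mathbb H\times\mathbb R$, this reads $\langle Y,X^*\rangle\ge\langle Y,X\rangle$, where
$$X=(w,g(w)),\qquad X^*=(w^*,g(w^*)),\qquad Y=(w-\Delta,g(w)).$$

The segment $XY$ has length at most $2\sqrt\kappa\,g(w)$ and lies on a line at distance at least $g(w)$ from the origin. It thus subtends an angle of at most $2\arctan\sqrt\kappa$, whose cosine is $(1-\kappa)/(1+\kappa)$. By Cauchy–Schwarz, $\|X^*\|\ge\frac{1-\kappa}{1+\kappa}\|X\|$, which is (4). □

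Theorem 2 bounds the gap by $4\kappa f(w^*)/(1-\kappa)^2$. For the RBF kernel and fixed $\lambda$, this is $O(\delta^2)$.

### Convergence without Monotonicity

From now until the end of this section, assume κ < 2 and put $\Gamma=4L/(2-\kappa)\ge2L$. Let $\mathcal N(w)$ be the normal cone of $B$ at $w$. Distances may now expand, but areas still contract. We need a form of the classical area argument that permits projection, nonsmoothness and errors.

**Lemma 3.** *Let $v:[0,\tau]\to B$ be Lipschitz, let $e$ be bounded and measurable, and suppose that $-\dot v-F(v)-e\in\mathcal N(v)$ almost everywhere. Then*
$$\int\|\dot v\|^2\le4\Gamma GH+\Gamma^2\int\|e\|^2.$$

*Proof.* A curve in $B$ has $\dot v\perp\mathcal N(v)$ almost everywhere. Hence $\dot v$ is the projection of $-F(v)-e$ onto the tangent cone, and
$$\|\dot v\|^2=-\langle F(v)+e,\dot v\rangle.\tag{5}$$
Let $\Phi_h(w)=\Pi(w-hF(w))$. The limit $X(w)=\lim_{h\downarrow0}(\Phi_h(w)-w)/h$ is the projection of $-F(w)$ onto the tangent cone. Thus $\|X\|\le G$ and $\|X(v)-\dot v\|\le\|e\|$.

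Close $v$ by a chord to obtain a loop $\gamma$. Then
$$\int\|X(\gamma)\wedge\dot\gamma\|\le Z:=2GH+\int\|e\|\,\|\dot v\|.$$
Let $\mathcal A$ be the infimal area, counted with multiplicity, of Lipschitz discs in $B$ with boundary $\gamma$.

First, $\Phi_h$ multiplies the area of such a disc by at most $1-(2-\kappa)h+L^2h^2$. Indeed, at almost every parameter, $F$ has a derivative $J$ along the tangent space, with $\|J\|\le L$. Degenerate tangent spaces remain degenerate. For an orthonormal tangent pair $u_1,u_2$, Lemma 1 gives $\sum_j\langle Ju_j,u_j\rangle\ge2-\kappa$. The area factor of $I-hJ$ is at most $\frac12\sum_j\|u_j-hJu_j\|^2$, and $\Pi$ does not increase area.

Second, join $\gamma$ to $\Phi_h\circ\gamma$ by straight segments. The derivatives of $\Phi_h\circ\gamma$ converge weakly in $L^2$ to $\dot\gamma$ and have norm at most $(1+hL)\|\dot\gamma\|$, so they converge strongly. The joining annulus therefore has area at most $hZ+o(h)$. Gluing it to the image disc gives another disc with boundary $\gamma$, so
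$$\mathcal A\le(1-(2-\kappa)h+L^2h^2)\mathcal A+hZ+o(h).$$
Hence $\mathcal A\le Z/(2-\kappa)$.

Finally, Stokes' theorem applied to mollifications of $F$ gives $|\oint\langle F,d\gamma\rangle|\le2L\mathcal A$. By (5),
$$\int\|\dot v\|^2\le2L\mathcal A+Z\le\Gamma Z\le2\Gamma GH+\frac12\int\|\dot v\|^2+\frac{\Gamma^2}2\int\|e\|^2.\qquad\square$$

We next attach a curve to the stochastic iterates. It averages out the noise, so that the variance enters with weight $\eta_n^2$.

Let $t_n=\sum_{j<n}\eta_j$, $v(0)=w_0$, $v_n=v(t_n)$ and $u_n=w_n-v_n$. On $[t_n,t_{n+1}]$, define $v$ by
$$-\dot v-g_n\in\mathcal N(v),\qquad g_n=F(v_n)-2u_n.$$
This is a convex subgradient flow, so it has a unique Lipschitz solution (Brézis 1973). For a horizon $N$, put
$$d_n=\int_{t_n}^{t_{n+1}}\|\dot v\|^2,\qquad D=\sum_{n<N}\mathbb Ed_n,\qquad \Xi=\sum_{n<N}\eta_n^2\,\mathbb E\|\xi_n\|^2,\qquad a_n=\mathbb E\|u_n\|^2.$$

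**Lemma 4.** *If $\eta_n\le\bar\eta\le1/(34\Gamma^2)$, then*
$$a_{n+1}\le(1-\eta_n)a_n+\eta_n^2\,\mathbb E\|\xi_n\|^2+2\eta_n\mathbb Ed_n,\tag{6}$$
$$D\le8\Gamma GH+16\Gamma^2\Xi,\qquad\sum_{n<N}\eta_n\mathbb ER(w_n)^2\le40\Gamma GH+89\Gamma^2\Xi.\tag{7}$$

*Proof.* Put $p=w_{n+1}-v_n$. On $[t_n,t_{n+1}]$, (5) gives $\langle g_n,v_n-v\rangle\le d_n$. Hence
$$\tfrac12\tfrac{d}{dt}\|v-w_{n+1}\|^2\le\langle g_n,w_{n+1}-v\rangle\le\langle g_n,p\rangle+d_n.$$
The projection defining $w_{n+1}$ gives $\|p\|^2\le\langle u_n-\eta_nh_n,p\rangle$. Integrating and combining,
$$\begin{aligned}\|u_{n+1}\|^2&\le2\langle u_n-\eta_n(h_n-g_n),p\rangle-\|p\|^2+2\eta_nd_n\\&\le\|u_n-\eta_n(h_n-g_n)\|^2+2\eta_nd_n.\end{aligned}$$
The conditional mean of $h_n-g_n$ is $F(w_n)-F(v_n)+2u_n$. It has norm at most $3L\|u_n\|$, and by Lemma 1 its inner product with $u_n$ is at least $\|u_n\|^2$. Since $\bar\eta\le1/(136L^2)$, we obtain (6). Summing (6) with $a_0=0$ gives
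$$\sum_{n<N}\eta_na_n\le\Xi+2\bar\eta D.\tag{8}$$

Now apply Lemma 3 with $e=F(v_n)-F(v)-2u_n$. Since $\|v-v_n\|^2\le\eta_nd_n$, (8) yields $\mathbb E\int\|e\|^2\le8\Xi+17\bar\eta D$. This proves the bound on $D$.

Finally, $v=\Pi(v-\dot v-F(v)-e)$ almost everywhere, so
$$R(w_n)\le\|\dot v\|+\|e\|+L\|u_n\|+L\|v-v_n\|.$$
Squaring and integrating gives $\sum_{n<N}\eta_n\mathbb ER(w_n)^2\le5D+36L^2\Xi$. This implies the second bound in (7). □

**Theorem 5.** *Assume κ < 2 and $\eta(1+\eta T)^2\le(16L\Gamma)^{-2}$. From any $w_0\in B$, CSVRG satisfies*
$$\frac1N\sum_{n<N}\mathbb ER(w_n)^2\le\frac{85\,\Gamma GH}{\eta N}.$$
*Almost surely, its distance to the set of equilibria tends to zero. If this set is finite, the iterates converge to one of its points. The last two statements also hold for coreset SGD when $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$.*

*Proof.* We have
$$\|w_n-w_{s(n)}\|^2\le3\Big(\|u_n\|^2+\|u_{s(n)}\|^2+\eta T\sum_{s(n)\le j<n}d_j\Big).$$
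Since $s(n)>n-T$, every $j$ satisfies $\sum_{n:s(n)>j}(1-\eta)^{s(n)-1-j}\le T+1/\eta$. Unrolling (6) therefore gives
$$\sum_{n<N}a_{s(n)}\le(T+1/\eta)(\Xi+2\eta D).$$
Write $\epsilon=\eta(1+\eta T)^2$. By (3) and (8),
$$\Xi\le3L^2\eta^2\left[(T+2/\eta)(\Xi+2\eta D)+\eta T^2D\right]\le6L^2\epsilon\,\Xi+4L^2\epsilon D.$$
Thus $\Xi\le D/(32\Gamma^2)$. Substituting into (7) gives $D\le16\Gamma GH$ and the stated rate.

These bounds on $D$, $\Xi$ and the summed residuals do not depend on $N$, so $R(w_n)\to0$ and $\xi_n\to0$ almost surely. By compactness, the iterates approach the equilibria and $\|w_{n+1}-w_n\|\to0$. With finitely many equilibria, this forces convergence to one.

For coreset SGD, apply (7) from an iteration after which all steps are small. It gives $\sum\eta_nR(w_n)^2<\infty$ almost surely, so $\liminf R(w_n)=0$. One step changes $R$ by $O(\eta_n)$. Every late passage of $R$ from a level $b>0$ to $2b$ therefore adds a fixed amount to the sum, and there are only finitely many such passages. □

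The step condition allows epochs of length $C/\eta$ for any constant $C$, which is the usual SVRG regime.

**Remark 1.** Let $q_1\ge q_2$ be the largest eigenvalues of $Q$. The proof of Theorem 5 works with $q_1+q_2$ in place of κ, and uniqueness needs only $q_1<1$. The first example is its own core point, so $\operatorname{tr}Q<\kappa$ whenever κ > 0. Hence uniqueness also holds at κ = 1 and convergence at κ = 2.

## Worst-Case Study

In this section, we show that the ratio and both thresholds are exact. We use $K(x,x')=e^{-\|x-x'\|^2/2}$; other RBF widths follow by rescaling the inputs.

### Constructing Instances

**Definition 2** (network). *A network has $q$ nodes with scales $\sigma_j>0$, and $M$ terms $(j_i,y_i,A_i)$, where $j_i$ is a node, $y_i=\pm1$ and $A_i\in\mathbb R^q$. Each node $j$ must have a term whose vector is the basis vector $e_j$, and every term must satisfy*
$$\sum_l\sigma_l^2\,(A_i-e_{j_i})_l^2<4.\tag{9}$$
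*For a given κ, its field is*
$$\mathcal F_j(z)=z_j+\frac{\kappa\sigma_j^2}{M\beta}\sum_{i:j_i=j}y_i\,\ell'(y_i\langle A_i,z\rangle).$$

**Lemma 6.** *Fix a network and κ > 0. For every sufficiently small $\delta$, with $\lambda$ determined by (2), there is a training set of $4M$ examples in $\mathbb R^{3q}$ on which the online rule selects $4q$ core points. Moreover, there is a subspace $V_0\subset V$, with orthogonal projection $P$ and linear coordinates $z\in\mathbb R^q$, such that:*

*(a) For $w\in V_0$, we have $\|w\|^2=\frac{\lambda\beta}\kappa\sum_jz_j^2/\sigma_j^2$. The margins are $y_i\langle A_i,z\rangle$, each repeated four times, and $F(w)\in V_0$ has coordinates $\mathcal F(z)$.*

*(b) For $w\in V$, we have $\langle F(w),w-Pw\rangle\ge\frac12\|w-Pw\|^2$. In particular, all equilibria lie in $V_0$.*

*Proof.* Put $\epsilon=\delta/4$, so that $\rho^2/4=\epsilon^2(1+O(\epsilon^2))$. On $\mathbb R^q\times\mathbb C^q$, consider the isometry $S(a,\zeta)=(-a,\mathrm i\zeta)$ of order four. It induces an isometry $U\phi(x)=-\phi(Sx)$ of $\mathbb H$, and $P=\frac14\sum_{t=0}^3U^t$ is an orthogonal projection.

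For parameters $s_j\in\mathbb R$ and $a_i\in\mathbb R^q$, set
$$c^j=\epsilon(s_je_j,2e_j),\qquad x_i=\epsilon(a_i,2e_{j_i}),\qquad\psi_j=P\phi(c^j).$$
Direct calculation gives
$$\psi_l(x_i)=\tfrac12e^{-\epsilon^2(\|a_i\|^2+s_l^2+8)/2}\left[e^{\epsilon^2s_la_{il}}\cosh(4\epsilon^2\mathbb I_{l=j_i})-e^{-\epsilon^2s_la_{il}}\right].$$
The same formula shows that $\langle\psi_l,\psi_j\rangle=\psi_l(c^j)=0$ for $l\ne j$. It also shows that $\epsilon^{-2}\psi_l(x_i)=s_la_{il}+O(\epsilon^2)$, together with first derivatives. By the contraction mapping theorem, we can solve
$$\|\psi_j\|^2=\sigma_j^2\rho^2/4,\qquad\psi_l(x_i)=A_{il}\|\psi_l\|^2\tag{10}$$
exactly, with $s_j=\sigma_j+O(\epsilon^2)$ and $a_{il}=\sigma_lA_{il}+O(\epsilon^2)$. When $A_i=e_{j_i}$, the solution is $x_i=c^{j_i}$.

Take the examples $(S^tx_i,(-1)^ty_i)$ for $0\le t\le3$, listing those located at the points $S^tc^j$ first. By (9), $S^tx_i$ is within $2\epsilon=\delta/2$ of $S^tc^{j_i}$. Its complex coordinates put it at distance at least $2\sqrt2\epsilon$ from every other point $S^{t'}c^j$. The online and nearest-core rules therefore produce the intended assignment.

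Let $V_0=PV$, with coordinates $w=\sum_jz_j\psi_j/\|\psi_j\|^2$. Such a $w$ satisfies $w(Sx)=-w(x)$ and $w(x_i)=\langle A_i,z\rangle$. Hence
$$F(w)=w+\frac\lambda M\sum_iy_i\ell'(y_i\langle A_i,z\rangle)\psi_{j_i}.$$
Since $\lambda\|\psi_j\|^2=\kappa\sigma_j^2/\beta$, this proves (a).

For an example $x$ with core point $c$, Taylor's theorem gives $\phi(x)-\phi(c)=D\phi(0)(x-c)+O(\epsilon^2)$. The linear term is fixed by $U$, because $S(x-c)=-(x-c)$. Thus $u=w-Pw$ satisfies
$$\langle Qu,u\rangle=O(\lambda\epsilon^4)\|u\|^2=O(\epsilon^2)\|u\|^2.$$
Apply Lemma 1 to $w$ and $Pw$, and use $F(Pw)\in V_0$, to obtain (b). □

We call two terms $(j,+1,A)$ and $(j,-1,A)$ a *pair* $(j,A)$. A pair adds $\frac{2\kappa\sigma_j^2}M\chi(\langle A,z\rangle)$ to $\mathcal F_j$, where
$$\chi(z)=\frac{\ell'(z)-\ell'(-z)}{2\beta}.$$
The function $\chi$ is odd and has slopes in $[1/2,1]$. It equals $z$ on $[-\bar\theta,\bar\theta]$ and $(z+\bar\theta)/2$ on $[\bar\theta,1+\theta]$.

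### The First Threshold

**Theorem 7.** *For every κ ∈ (0,1), the factor in (4) cannot be improved for squared hinge loss. For every κ > 1 and every loss in (1), some instance has infinitely many equilibria.*

*Proof.* For the first claim, take one node with $\sigma<1$, one term $(1,+1,1)$, and $M-1$ terms $(1,+1,-1)$. As $M\to\infty$ and $\sigma\to1$, locally uniformly,
$$\mathcal F(z)\to z-\kappa(1+z)_+,\qquad f/\lambda\to z^2/\kappa+(1+z)_+^2.$$
The limiting field has a simple zero at $\kappa/(1-\kappa)$, where the limiting objective is $(1+\kappa)/(1-\kappa)^2$. At $-\kappa/(1+\kappa)$, that objective is $1/(1+\kappa)$. The zero has norm $O(\sqrt\lambda)<H$ for small $\delta$, so it is the equilibrium.

For the second claim, take one pair $(1,1)$ and $p$ pairs $(1,-1)$, with $\sigma^2=\frac{p+1}{\kappa(p-1)}$. For large $p$, condition (9) holds. The field is $z-\chi(z)$, which vanishes near zero. □

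### The Second Threshold

**Theorem 8.** *Let κ > 2 and fix any loss in (1). There is an instance in $\mathbb R^6$ with eight core points and a unique equilibrium, and a constant $c>0$, such that the following hold from $w_0=0$.*

*(a) If $\eta T\le c$, then for every sequence of samples, CSVRG has $R(w_n)\ge c$ for all $n$, and its iterates do not converge.*

*(b) For CSVRG with any $T$, and for coreset SGD, with nonincreasing steps $\eta_n\le c$,*
$$\Pr\Big[\min_{n\le N}R(w_n)<c\Big]\le2\sum_{n<N}e^{-c/\eta_n}.$$

*Proof.* Choose $\omega\in(0,1/2]$ so small that $\alpha=\omega^2/8$ satisfies $(2+\alpha)^2+\omega^2<2\kappa$. Let $J_1,J_2$ be the rows of
$$J=\begin{pmatrix}1+\alpha&-\omega\\ \omega&1+\alpha\end{pmatrix}.$$
Give each node $j=1,2$ the term $(j,+1,e_j)$ and $p$ pairs $(j,-J_j)$, with $\sigma_j^2=(2+1/p)/\kappa$. For large $p$, condition (9) holds. Applying functions coordinatewise,
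$$\mathcal F(z)=z-\chi(Jz)+\frac{\ell'(z)}{2p\beta}.$$

First, we locate the equilibria. Write $\chi(Jz)=\Lambda Jz$, where $\Lambda$ is diagonal with entries in $[1/2,1]$. For $\nu\ge0$, the diagonal entries of $(1+\nu)I-\Lambda J$ are at least $-\alpha$ and differ by at most one. Their product is thus at least $-\alpha$, and the determinant is at least $-\alpha+\omega^2/4=\alpha$.

The inverses are therefore uniformly bounded, by compactness for bounded $\nu$ and directly for large $\nu$. Since $\|\ell'(z)\|/\beta\le\sqrt2+\|z\|$, every solution of $\mathcal F(z)+\nu z=0$ has $\|z\|=O(1/p)$.

The disc $\|z\|\le\bar\theta/2$ lies strictly inside $B$, and on it
$$\mathcal F(z)=\Big(\big(1+\tfrac1{2p}\big)I-J\Big)z-\tfrac{\bar\theta}{2p}(1,1)^\top.$$
For large $p$, there is consequently a unique equilibrium $w^\circ$. Its norm $r$ satisfies $0<4r<H$, and
$$\langle F(w),w-w^\circ\rangle\le-\tfrac\alpha2\|w-w^\circ\|^2\qquad(w\in V_0,\ \|w-w^\circ\|\le r).\tag{11}$$

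Second, we construct a region that contains the origin and excludes $w^\circ$. Put $r_1=\alpha r/(8L)$ and
$$W_1(w)=\frac{\|w-Pw\|^2}{r_1^2},\qquad W_2(w)=2-\frac{2\|Pw-w^\circ\|^2}{r^2}.$$
Both vanish at the origin. Let $\mathcal T=\{w\in B:W_1,W_2\le1\}$ and $\mathcal T_j=\mathcal T\cap\{W_j\ge1/4\}$. By compactness, $R$ has a positive lower bound on $\mathcal T$.

On $\mathcal T_1$, Lemma 6(b) gives $\langle\nabla W_1,F\rangle\ge1/4$. On $\mathcal T_2$, applying (11) to $Pw$ gives $\langle\nabla W_2,F\rangle\ge\alpha-4Lr_1/r=\alpha/2$. Projection never increases $W_1$. It is inactive for small steps from $\mathcal T_2$, where $\|w\|\le3r$. For small steps, each $W_j$ thus changes by at most $1/4$ per iteration, and $w_n\in\mathcal T_j$ implies
$$W_j(w_{n+1})\le W_j(w_n)-\tfrac\alpha4\eta_n-\eta_n\langle\nabla W_j(w_n),\xi_n\rangle.\tag{12}$$

For (a), every sample sequence has $\|\xi_n\|\le2L\|w_n-w_{s(n)}\|=O(\eta T)$. When $\eta T$ is small, (12) makes $W_j$ decrease on $\mathcal T_j$, so the iterates never leave $\mathcal T$. If they converged, then $\xi_n\to0$ and their limit would be an equilibrium in $\mathcal T$, which is impossible.

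For (b), a first exit by time $N$ requires some $j$ and some $n_0<N$ with $W_j(w_{n_0})\le1/2$, from which the iterates stay in $\mathcal T_j$ until $W_j>1$. For small $c$, (12) and Hoeffding's lemma show that $\exp(2cW_j(w_n)/\eta_{n_0})$, stopped on leaving $\mathcal T_j$, is a supermartingale. The maximal inequality bounds the probability of this event by $e^{-c/\eta_{n_0}}$. Sum over $j$ and $n_0$. □

For long epochs, part (b) keeps CSVRG away from equilibrium for exponentially many steps in $1/\eta$. Coreset SGD with $\eta_n=1/(n+n_1)$ stays away forever, with probability tending to one as $n_1\to\infty$.

### Hardness of Computing an Equilibrium

We use the following result (Mehta 2014, Theorem 14). It is PPAD-hard to find a fixed point of a self-map $\Psi$ of $[0,1]^2$ given by a circuit with rational constants, addition, multiplication by rational constants, and maximum.

It is equally hard to find $z$ with $\|\Psi(z)-z\|_\infty\le2^{-b}$, for a suitable polynomial $b$. Indeed, fix the choices of the maximum gates at $z$ and minimize this error by linear programming. The optimum has polynomial bit size, so it must be zero.

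**Theorem 9.** *Fix a rational $\kappa_0>2$ and rational ODM parameters with $\mu(1+\theta)^2>(1-\theta)^2$. Given a rational RBF instance and $\varepsilon>0$ in binary, it is PPAD-hard to find $w\in V$ with $R(w)\le\varepsilon$. This holds even when $\kappa\le\kappa_0$ and $\lambda$ is polynomial in $m$.*

*Proof.* We construct an instance with $\kappa=\kappa_0$ and round it at the end. The assumption on the loss gives $\theta>0$ and $H^2/\lambda>2$.

After an affine change of variables and clipping of the inputs, $\Psi$ maps $\mathbb R^2$ into $[-\bar\theta/2,\bar\theta/2]^2$. Write the circuit as gates $u_j=(\Lambda_j)_+$ for $3\le j<q$, where $\Lambda_j$ is affine in $z_1,z_2$ and earlier gates. For $j=1,2$, the error $\Psi_j-z_j$ is an affine expression $E_j$ in these variables. By rescaling the gates successively, we can make all coefficients of the $\Lambda_j$ exponentially small while keeping polynomial bit size.

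First, we build a network on nodes $0,\dots,q-1$. Let $p$ be a large constant multiple of $q$, and let $M=4p+2q-1$. Put
$$\gamma=1+\frac1{\kappa M},\qquad\bar z=\frac{\bar\theta}\gamma,\qquad\sigma_1^2=\sigma_2^2=\frac M{2\kappa(p-1)},$$
and give all other nodes scale $M$. Then $\sigma_1^2$ is at least $2/\kappa$ and is bounded above by a constant less than one. Turn $\Lambda_j$ and $E_j$ into linear forms by substituting $z_j-z_0$ for $u_j$ and $z_0/\bar z$ for the constant 1. The terms are:

- at node 0, the term $(0,+1,e_0)$;
- at each node $j\ge3$, the terms $(j,+1,e_j)$ and $(j,+1,\gamma(e_j-2\Lambda_j))$;
- at nodes $j=1,2$, one pair $(j,e_j)$ and $p$ pairs $(j,-e_j-\tau E_j)$.

Coordinates on $B\cap V_0$ are $O(M)$. Choose $\tau>0$ and the gate rescaling so that $|\Lambda_j|,\tau|E_j|\le M^{-2}$ there, and so that (9) holds with constant slack.

The function $\mathcal F_0$ has slope at least one and vanishes at $\bar z$. For $j\ge3$, $\mathcal F_j$ has slope at least one in $z_j$. At $z_j=\bar z+u$ with $0\le u\le M^{-2}$, it equals $\kappa M\gamma\,[u-(2\Lambda_j-u)_+]$. Its zero is therefore $z_j=\bar z+(\Lambda_j)_+$. For $j=1,2$,
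$$\mathcal F_j=[z_j-\chi(z_j)]-\tfrac p{p-1}[\chi(z_j+\tau E_j)-\chi(z_j)].\tag{13}$$

Second, we decode any $w\in\mathbb H$ with $R(w)\le\varepsilon$. The point $w'=\Pi(w-F(w))\in B$ satisfies $\|F(w')+\nu w'\|\le L\varepsilon$ for some $\nu\ge0$, with $\nu=0$ if $\|w'\|<H$. Lemma 6(b) gives $\|w'-Pw'\|\le2L\varepsilon$. The coordinates $z$ of $Pw'$ thus satisfy
$$\|\mathcal F(z)+\nu z\|_\infty\le\varepsilon_1:=\operatorname{poly}(M,L)\,\varepsilon.$$

For small $\varepsilon_1$, this forces $|z_j|\le2$ for $j\notin\{1,2\}$, since otherwise no summand opposes the sign of $z_j$. For $j=1,2$, (13) gives $|z_j-\chi(z_j)|=O(M^{-2})$, so $|z_j|\le\bar\theta+O(M^{-2})$. By Lemma 6(a), $\|w'\|^2\le(2+O(1/M))\lambda<H^2$. Hence $\nu=0$.

The slope bounds now give $|z_0-\bar z|\le\varepsilon_1$ and $|z_j-\bar z-(\Lambda_j)_+|\le\varepsilon_1$ for $j\ge3$. By induction along the circuit, $E_j$ equals $\Psi_j(z_1,z_2)-z_j$ up to $2^{\operatorname{poly}}\varepsilon_1$.

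The first bracket in (13) vanishes unless $|z_j|>\bar\theta$. In that case $E_j$ has the sign opposite to $z_j$, so the two contributions do not cancel. In both cases,
$$\tau|E_j|/2\le|\mathcal F_j|\le\varepsilon_1.$$
A suitable $\varepsilon=2^{-\operatorname{poly}}$ therefore yields the required approximate fixed point. Its coordinates are read from $z_j=\langle w',\psi_j\rangle$, which is within $\varepsilon$ of $\langle w,\psi_j\rangle$.

Finally, the reduction takes polynomial time. The scales lie between a positive constant and $M$, so all remainder constants in Lemma 6 are polynomial in $M$. An inverse-polynomial $\delta$ suffices, which makes $\lambda=\Theta(\delta^{-2})$ polynomial. Contraction iteration solves (10) to polynomially many bits. Rounding the inputs, and rounding $\lambda$ down, preserves the core assignment and changes $R$ by an exponentially small amount on $\{\|w\|\le H+1\}$. Since the decoding applies to every $w\in\mathbb H$ with small residual, it applies to solutions of the rounded instance. □

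**Remark 2.** For fixed κ < 2, the dependence on the precision is polynomial in $\log(1/\varepsilon)$. Let $a$ be a unit top eigenvector of $Q$ compressed to $V$. The second eigenvalue is at most $\kappa/2$, so $F(w)+2(\langle w,a\rangle-t)a$ is $(1-\kappa/2)$-strongly monotone. Its equilibrium $w^t$ can be computed at a linear rate and is Lipschitz in $t$. The function $\langle w^t,a\rangle-t$ changes sign on $[-H,H]$, and $R(w^t)\le2|\langle w^t,a\rangle-t|$. Bisection then applies, much as for rank-one games (Adsul et al. 2011).

## Conclusion

In this paper, we determine how coarse a coreset CSVRG can tolerate on every training set. Uniqueness holds exactly up to κ = 1, and convergence to the equilibria holds exactly up to κ = 2. Below the first threshold, we obtain the tight approximation ratio. Above the second, the approximation can turn a strongly convex problem into a PPAD-hard one.

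These are worst-case results, and our instances use small cells and large $\lambda$. On a particular dataset, the eigenvalue condition of Remark 1 can certify convergence for much larger κ. The corresponding question for the nonsmooth hinge loss remains open.
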